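# The optimal communication complexity of uncoded decentralized non-convex optimization with channel noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of $m$ nodes seeks a stationary point of the average of smooth non-convex functions, and each node sees its neighbors' estimates only through additive noise. The best known methods need $O(\epsilon^{-3})$ rounds to make the time-averaged squared gradient and disagreement at most $\epsilon$. We determine the optimal cost among all linear-span (uncoded) methods. It is $\Theta(\epsilon^{-5/2})$. For small $\epsilon$, our upper and lower bounds agree up to an absolute constant on every connected graph and in every problem parameter, including the probability that a gradient computation succeeds. The graph enters through one semidefinite program. The optimal method is linear and also has optimal oracle complexity. The lower bound holds for white Gaussian noise with no power constraint, and allows unlimited memory, adaptive coefficients and unlimited exact gradients. We also show that the span condition is a real restriction here: with exact gradients, a coded method needs only $O(\epsilon^{-2}\log(1/\epsilon))$ rounds in every dimension.**

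***Index Terms*— Decentralized optimization, non-convex optimization, channel noise, lower bounds, algebraic connectivity.**

## I. Introduction

Suppose that $m$ nodes wish to minimize $f=(1/m)\sum_i f_i$, where only node $i$ can evaluate gradients of $f_i$. The nodes cooperate by sharing their current estimates over links that add zero-mean noise. We ask how many rounds this takes.

The effect of such noise on average consensus was analyzed in [2], [3]. For optimization, the usual remedy is a damped consensus step followed by a gradient step. On strongly convex problems this takes about $\epsilon^{-2}$ rounds [4], [5]; see [6] for a recent refined account. On smooth non-convex problems it takes about $\epsilon^{-3}$ rounds [7], [8]. Mukherjee and Chakraborty [1] showed that most gradient computations can be skipped, which lowers the oracle cost to the optimal order $\epsilon^{-2}$. Their communication cost remains of order $\epsilon^{-3}$, and they attribute this to the channel noise. To our knowledge, neither a better exponent nor a lower bound reflecting the channel noise was known in their model.

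Other methods transmit additional signals, such as gradient trackers or differences [9]–[12]. An additional signal of unrestricted size can be amplified until the noise is negligible, so that setting calls for a separate power budget. Under such a budget, [13] proves lower bounds for convex problems with a noiseless downlink. The standard decentralized lower bounds [14], [15] concern noiseless links. These results do not apply to the model of [1], in which power is unrestricted but every transmitted vector is also judged as an estimate.

We settle the question for *span methods*, the customary class for lower bounds in decentralized optimization. It contains the noisy consensus methods above. Our contributions are as follows. **(i).** We give a linear method that takes $O(\epsilon^{-5/2})$ rounds and retains the optimal oracle cost. **(ii).** We prove that no span method does better. The bounds match on every connected graph, up to an absolute constant. **(iii).** We obtain the exact order of the cost under random computation failures, and hence the sharp form of the robustness threshold studied in [1]. **(iv).** We show that coding beats every span method by a polynomial factor. We also show that the exponent $2$ for strongly convex problems is optimal among span methods, for time-averaged error.

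| Reference | Type of result | Rounds | Stochastic gradients |
|---|---|---|---|
| [7] | span method | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| [1] | span method | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| Theorem 1 | span method | $O(\epsilon^{-5/2})$ | $O(\epsilon^{-2})$ |
| Theorem 2 | all span methods | $\Omega(\epsilon^{-5/2})$ | holds with unlimited exact gradients |
| Theorem 3 | coded method | $O(\epsilon^{-2}\log(1/\epsilon))$ | uses exact gradients |

TABLE I: Smooth non-convex optimization when estimates are shared over noisy links.

Several ingredients have precedents. Accumulating gradient differences between resets is the idea of SARAH and SPIDER [18], [19], and differences are sent over noisy links in [12]. Our hard function uses the chain and gating devices of [16], [17]. Our graph parameter is a matrix-weighted relative of the absolute algebraic connectivity [20], whose dual embedding problem is studied in [21]. The coded method uses differential quantization, as in [24]. Gaps between linear and nonlinear strategies are classical in decentralized control [22] and in communication with noisy feedback [23]. The main new tools are an averaging protocol of optimal energy (Lemma 2) and an orthogonality relation that survives noisy transmission (Lemmas 5 and 6).

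**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse and $\lambda_2$ for the second smallest eigenvalue. A bar denotes an average over the nodes. The symbols $c,C$ denote positive absolute constants, and $C_G$ depends only on the graph; their values may change between occurrences. "Sufficiently small" means below a threshold that depends on the graph and on the positive parameters $L,\Delta,\sigma_G,\sigma_c,\sigma_g$ defined below. The threshold never depends on the dimension $d$ or on the success probability $\theta$.

## II. Problem Formulation

### A. The Optimization Problem

The objective is $f(x)=\frac1m\sum_{i=1}^m f_i(x)$ for $x\in\mathbb R^d$. In each round, node $i$ may attempt one oracle call at a point $x$ of its choice. Attempts succeed independently with probability $\theta\in(0,1]$. A successful call uses fresh independent randomness and returns a vector with mean $\nabla f_i(x)$ and variance at most $\sigma_g^2$. As in [1], $\theta<1$ can represent outages or deliberate skipping.

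### B. Network Model

**Assumption 1.** The graph $G=(V,E)$ is undirected and connected, with $V=\{1,\dots,m\}$ and $m\ge2$.

Let $\mathcal N_i$ be the set of neighbors of $i$. Let $B_i\in\mathbb R^{m\times|\mathcal N_i|}$ have columns $e_i-e_j$ for $j\in\mathcal N_i$. Define the *broadcast connectivity*

$$\Lambda=\max\Big\{\lambda_2\Big(\sum_i B_iS_iB_i^T\Big):\ S_i\succeq0,\ \sum_i\operatorname{tr}S_i=m\Big\}.\tag{1}$$

**Lemma 1.** We have $\Lambda>0$, and $\Lambda$ is the least number for which there exist $w_1,\dots,w_m\in\mathbb R^m$ satisfying

$$\sum_i w_i=0,\qquad \sum_i\|w_i\|^2=m,\qquad \sum_{j\in\mathcal N_i}\langle w_i-w_j,u\rangle^2\le\Lambda\|u\|^2\quad\text{for all }i,u.\tag{2}$$

If $G$ is vertex-transitive, one can take $\|w_i\|=1$ for all $i$. In that case $2\lambda_G/\deg(G)\le\Lambda\le2\lambda_G$, where $\lambda_G$ is the second smallest Laplacian eigenvalue. For the complete graph, $\Lambda=m^2/(m-1)$.

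*Proof:* See the Appendix.

We fix vectors $w_i$ satisfying (2), of unit norm in the vertex-transitive case.

### C. Communication Noise Model

In round $t$, node $i$ holds an estimate $x_i(t)$, with $x_i(0)=0$. Each neighbor $j$ receives

$$\tilde x_{ij}(t)=x_i(t)+n_{ij}(t).\tag{3}$$

Nothing else is transmitted. Given the history before the transmission, the noises $n_{ij}(t)$ have mean zero, have second moment at most $\sigma_c^2$, and are uncorrelated across directed links. *White Gaussian noise* means independent $\mathcal N(0,\sigma_c^2I_d/d)$ vectors.

**Definition 1.** An algorithm is a *span method* if every estimate and every query point of a node lies in the linear span of the vectors that it has so far received from its neighbors and its oracle. The coefficients may be chosen in any way.

## III. Proposed Method and Convergence Results

### A. Algorithm Description

Each node keeps a *base point* $y_i$ and normally sets $x_i(t)=y_i$. It conveys other vectors by briefly moving away from $y_i$. The *energy* of a procedure is $\sum_{t,i}\|x_i(t)-y_i\|^2$, summed over its rounds.

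**Send.** To send $h$ with tolerance $\nu$, node $i$ uses the estimates $y_i+\sigma_ch/\sqrt\nu$ and $y_i-\sigma_ch/\sqrt\nu$ in two successive rounds. Each neighbor multiplies the difference of the two received vectors by $\sqrt\nu/(2\sigma_c)$. It obtains $h$ plus a zero-mean error of variance at most $\nu$. The errors at different neighbors are uncorrelated, and the energy is $2\sigma_c^2\|h\|^2/\nu$.

**Relay.** To relay $h$ to another node with tolerance $\nu$, apply Send along a fixed shortest path, with tolerance $\nu/m$ at each hop. The error has mean zero and variance at most $\nu$. The expected energy is at most

$$2m^2\sigma_c^2\big(1+\|h\|^2/\nu\big).\tag{4}$$

**Average.** Fix a maximizer in (1) and put $\mathcal L=\sum_iB_iS_iB_i^T$. Let $\mathcal B_i$ be the list of columns of $B_iS_i^{1/2}$. Each $b\in\mathcal B_i$ is supported on $\{i\}\cup\mathcal N_i$, and

$$\mathbf 1^Tb=0,\qquad \sum_i\sum_{b\in\mathcal B_i}bb^T=\mathcal L,\qquad \sum_i\sum_{b\in\mathcal B_i}\sum_{j\in\mathcal N_i}b_j^2=m.\tag{5}$$

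Suppose that node $i$ holds $h_i$, and let $H=[h_1,\dots,h_m]$. The procedure $\mathrm{Average}(H,\nu)$ has three phases.

1. Relay each $h_j$ to each node with tolerance $2m^4\Lambda\nu$. Node $i$ obtains a coarse copy $\hat H_i$ of $H$.
2. Each node $j$ sets its residual to $h_j$. For every $i$ and $b\in\mathcal B_i$, node $i$ sends $J_b=\hat H_i\mathcal L^\dagger b$ with tolerance $m\nu$ and subtracts $b_iJ_b$ from its residual. Each neighbor $j$ subtracts $b_j$ times its received copy of $J_b$.
3. Relay every residual to node 1 with tolerance $\nu$. Node 1 outputs the average of the received residuals.

The coarse copies serve only to plan a flow. Their errors do not change the sum of the residuals.

The main algorithm has an accuracy parameter $\delta$ and uses

$$T=\Big\lceil\frac{L\Delta}{\delta}\Big\rceil,\qquad M=\Big\lceil\Big(\frac{\sigma_G^2}{\delta}\Big)^{1/4}\Big\rceil,\qquad R=\Big\lceil\frac{L^2\sigma_c^2M^2}{m\Lambda\delta}+\frac{\sigma_g^2}{m\theta\delta}\Big\rceil.\tag{6}$$

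Number the nodes so that every $i\ge2$ has a neighbor $\mathrm{pa}(i)<i$.

---

**Algorithm 1**

**Initialization:** $y_i(0)=0$ for all $i$. By convention, $g_i(\varnothing)=v(\varnothing)=0$.

**for** $k=0,\dots,T-1$ **do**

1. For $R$ rounds, each node $i$ attempts an oracle call at $y_i(k)$. It sets $g_i(k)$ to the mean of the successful answers, divided by $\pi=1-(1-\theta)^R$. If none succeeds, it sets $g_i(k)=0$.
2. Choose a reference index and a tolerance:
$$(k^-,\nu_k)=\begin{cases}(\varnothing,\ \delta)&\text{if }M^2\mid k\quad\text{(reset)},\\ (k-M,\ \delta/M)&\text{if }M\mid k,\ M^2\nmid k\quad\text{(checkpoint)},\\ (M\lfloor k/M\rfloor,\ \delta)&\text{otherwise}\quad\text{(ordinary step)}.\end{cases}$$
3. Let $H_k$ have columns $g_i(k)-g_i(k^-)$. Node 1 computes
$$v(k)=v(k^-)+\mathrm{Average}(H_k,\nu_k),\qquad y_1(k+1)=y_1(k)-v(k)/L.$$
4. For $i=2,\dots,m$ in turn, node $i$ averages the next $\lceil R/m\rceil$ vectors received from $\mathrm{pa}(i)$. It adopts the result as its base point $y_i(k+1)$.

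**end for**

---

All operations are linear. Apart from the averaging of successful samples, all coefficients are fixed in advance.

### B. Convergence Results for the Non-Convex Case

**Assumption 2.** $\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 3.** $f(0)-\inf f\le\Delta$.

**Assumption 4.** $\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma_G^2$ for all $x$.

Assumption 2 holds when each $f_i$ is $L$-smooth, as in [1]. It implies that $f$ is $L$-smooth and that each $f_i$ is $\sqrt mL$-smooth.

**Definition 2.** A $K$-round algorithm is *$\epsilon$-accurate* if $\mathcal E_K\le\epsilon$, where

$$\mathcal E_K=\frac1K\sum_{t=0}^{K-1}\mathbb E\,e(t),\qquad e(t)=\|\nabla f(\bar x(t))\|^2+\frac{L^2}{m}\sum_i\|x_i(t)-\bar x(t)\|^2.$$

This combines the two criteria of [1, Definition 1]. The factor $L^2$ gives them the same units.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\epsilon$ be sufficiently small. Algorithm 1 with $\delta=c\epsilon$ is $\epsilon$-accurate and uses*

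$$K\le C\left(\frac{L^3\Delta\,\sigma_G\,\sigma_c^2}{m\Lambda\,\epsilon^{5/2}}+\frac{L\Delta\,\sigma_g^2}{m\theta\,\epsilon^2}\right)\tag{7}$$

*rounds. With additional random skipping, the same bound holds and each node computes at most $CL\Delta\sigma_g^2/(m\epsilon^2)$ stochastic gradients in expectation.*

**Theorem 2.** *Let Assumption 1 hold and let $\epsilon$ be sufficiently small. There are a dimension $d$ and functions satisfying Assumptions 2–4 such that, under white Gaussian noise, every $\epsilon$-accurate span method needs*

$$K\ge c\,\frac{L^3\Delta\,\sigma_G\,\sigma_c^2}{m\Lambda\,\epsilon^{5/2}}\tag{8}$$

*rounds. This holds even if the nodes may compute any number of exact gradients per round.*

*If every $f_i$ must be $L$-smooth, then (8) holds with an extra factor $\kappa^{-3}$, where $\kappa=\max_i\|w_i\|\le\sqrt m$. On vertex-transitive graphs, $\kappa=1$.*

**Corollary 1.** *Let $K^*(\epsilon)$ be the least number of rounds in which a span method can be $\epsilon$-accurate for all admissible functions, oracles and noises, in all dimensions. For sufficiently small $\epsilon$ and every $\theta\in(0,1]$,*

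$$K^*(\epsilon)=\Theta\left(\frac{L^3\Delta\,\sigma_G\,\sigma_c^2}{m\Lambda\,\epsilon^{5/2}}+\frac{L\Delta\,\sigma_g^2}{m\theta\,\epsilon^2}\right),\tag{9}$$

*with absolute implied constants.*

*Proofs:* See Section IV.

The exponent can be understood as follows. The local gradients have size about $\sigma_G$, and their average must be found to accuracy $\sqrt\epsilon$. Without coding, this takes energy of order $\sigma_c^2\sigma_G^2/(\Lambda\epsilon)$. The local gradients can change completely over a distance $\sigma_G/L$, over which $f$ may fall by only $\sqrt\epsilon\,\sigma_G/L$. The energy must therefore be spent about $L\Delta/(\sigma_G\sqrt\epsilon)$ times. An $\epsilon$-accurate run can afford total energy $mK\epsilon/L^2$. Equating these quantities gives (8).

## IV. Convergence Analysis

We first state the auxiliary results, whose proofs are in the Appendix. Lemmas 2 and 3 serve the upper bound, and Lemmas 4–6 serve the lower bound.

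### A. Auxiliary Results

**Lemma 2 (Averaging).** $\mathrm{Average}(H,\nu)$ takes a number of rounds that depends only on $G$. Given the history at its start, its output has mean $\bar h$ and variance at most $2\nu$, and its expected energy is at most

$$\frac{3\sigma_c^2\|H\|_F^2}{m\Lambda\nu}+C_G\,\sigma_c^2\Big(1+\frac{\|\bar h\|^2}{\nu}\Big).\tag{10}$$

Write $y(k)=y_1(k)$ and $a_k=\mathbb E\|\nabla f(y(k))\|^2$. Let $Z(k)$ have columns $z_i(k)=g_i(k)-\nabla f_i(y(k))$.

**Lemma 3 (Local errors).** Put $\zeta_k=10\delta+\delta^2a_k$. For sufficiently small $\delta$,

$$mL^2\,\mathbb E\|y_i(k)-y(k)\|^2\le\delta,\qquad \mathbb E\|\bar z(k)\|^2\le\zeta_k,\qquad \mathbb E\|Z(k)\|_F^2\le m^2\zeta_k.$$

We now construct the hard functions. They have $N$ blocks and a large parameter $A$. Write $x=(p,s,u,z)$, where $p,s\in\mathbb R^N$, $u=(u_1,\dots,u_N)\in(\mathbb R^m)^N$, and $z$ lies in a further Euclidean space $\mathcal Z$. We identify each component with its embedding in the whole space.

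In block $k$, the coordinate $p_k$ must become large, and it is revealed only after progress along $s_k$. Node $i$ initially sees the direction $s_k$ only in combination with the much larger vector $Aw_i$ in the $u_k$ coordinates.

Fix smooth nondecreasing functions $\Psi,\Phi,U\ge0$ with compactly supported derivatives, such that:

- $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$;
- $\Phi'\ge4$ on $[-1,3]$;
- $U=0$ on $(-\infty,2]$ and $U'\ge C_1+5$ on $[3,4]$.

The absolute constants $\rho,C_1,C_2,C_3\ge1$ are chosen in the proof of Lemma 4. Put $D=C_3\sqrt N+1$ and define

$$
\begin{aligned}
r(x)&=\|x\|^2-\sum_kp_k^2\,\Psi(p_k),\\
\beta_k(x)&=\sum_{k'<k}\big(1-\Psi(p_{k'}-2)\big)+\Psi(p_k-2)+r(x)/\rho^2,\\
\alpha_k(x)&=1-\Psi(6\beta_k(x)),\qquad \omega(x)=1-\Psi(\|x\|^2/D^2),\\
Y_i(x)&=\sum_k\alpha_k(x)\big[3\langle w_i,Au_k+s_kw_i\rangle+\Psi(s_k)\Phi(p_k)\big],\\
Q_i(x)&=\frac A2\|x\|^2-\frac A2\sum_k\Big\|u_k+\frac{s_kw_i}{A}\Big\|^2+\sum_kU(p_k)+Y_i(x)+C_2,\\
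F_i(x)&=\frac{1+A}2\|x\|^2-\omega(x)Q_i(x).
\end{aligned}\tag{11}
$$

Let $F,Q,Y$ denote the averages over $i$.

**Lemma 4 (The hard functions).** There are absolute constants $A_0\ge\max\{4,2\rho\}$ and $C_*\ge1$ such that the following hold whenever $A\ge A_0\sqrt m$ and $1\le N\le A^2$.

(a) Both $\|\nabla^2F_i\|$ and $\|\nabla F_i-\nabla F\|$ are everywhere at most $C_*A(1+\|w_i\|)/2$.

(b) $F(0)-\inf F\le C_*N$.

(c) $\|\nabla F(x)\|\ge A\|u\|/2$ for all $x$.

(d) If $\|\nabla F(x)\|<1/2$, then $\|x\|<D$ and $p_k>4$ for every $k$.

Part (c) takes the place of a power constraint. Any signal in the $u$ coordinates contributes either to the disagreement or to the gradient at the network average.

**Lemma 5 (Invariant subspaces).** Under the conditions of Lemma 4, fix a block $k$. Let $\xi,\xi'\in\mathcal Z$ satisfy $\|\xi\|\le1/(2\rho)$ and $\|\xi'\|\le1/(2D)$. Then $\nabla F_i$ maps the subspace

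$$\mathcal V_i=\big\{x:\ s_k=\langle w_i,u_k\rangle/A+\langle\xi,z\rangle,\quad p_k=\langle\xi',z\rangle\big\}\tag{12}$$

into itself.

**Lemma 6 (Orthogonality across noisy links).** Fix $K$, $d_1$ and $\tau>0$. Write $\mathbb R^d=\mathbb R^{d_1}\oplus\mathcal Z$, and let the noise be white Gaussian with second moment $\sigma^2$. If $d$ is large enough, there is an event $\Omega$ of probability at least $1/2$, depending only on the noise, on which the following holds.

For any estimates $x_i(t)$, $t<K$, and any $\varphi_1,\dots,\varphi_m\in\mathbb R^{d_1}$ of norm at most $2$, there is $\xi\in\mathcal Z$ such that

$$\langle\varphi_j-\xi,\tilde x_{ij}(t)\rangle=\langle\varphi_i-\xi,x_i(t)\rangle\quad\text{for all }t<K,\ i\in V,\ j\in\mathcal N_i,\tag{13}$$

$$\|\xi\|\le4\tau+\frac2\sigma\Big(\sum_{t,i}\sum_{j\in\mathcal N_i}\langle\varphi_i-\varphi_j,x_i(t)\rangle^2\Big)^{1/2}.\tag{14}$$

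### B. Proof of Theorem 1

*Step 1: descent.* Following the references $k,k^-,(k^-)^-,\dots$ passes through at most one ordinary step, fewer than $M$ checkpoints, and one reset. The gradient differences telescope. Hence $v(k)-\bar g(k)$ is the sum of the errors of these calls to Average. These errors are martingale differences, so Lemma 2 gives

$$\mathbb E\|v(k)-\bar g(k)\|^2\le2\delta+M\cdot\frac{2\delta}M+2\delta=6\delta.$$

By Lemma 3, for small $\delta$,

$$\mathbb E\|v(k)-\nabla f(y(k))\|^2\le32\delta+a_k/2.$$

Smoothness of $f$ gives

$$f(y(k+1))\le f(y(k))-\frac{\|\nabla f(y(k))\|^2}{2L}+\frac{\|v(k)-\nabla f(y(k))\|^2}{2L}.\tag{15}$$

Summing over $k<T$ and using $L\Delta\le T\delta$, we get $\sum_ka_k\le68T\delta$. It follows that

$$\sum_k\Big(a_k+\zeta_k+\mathbb E\|v(k)\|^2+\mathbb E\|\bar g(k)\|^2\Big)\le CT\delta.\tag{16}$$

*Step 2: energy.* At a reset, Assumption 4 gives

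$$\mathbb E\|H_k\|_F^2\le2m(\sigma_G^2+a_k)+2m^2\zeta_k.$$

For small $\delta$ we have $T\ge M^2$, so there are at most $2T/M^2$ resets. Since $\sigma_G^2/\delta\le M^4$, they contribute at most $CmTM^2+Cm^2T$ to $\sum_k\mathbb E\|H_k\|_F^2/\nu_k$.

At any other step, $k-k^-\le M$. Assumption 2 and the Cauchy–Schwarz inequality give

$$\|H_k\|_F^2\le3mM\sum_{l=k^-}^{k-1}\|v(l)\|^2+3\|Z(k)\|_F^2+3\|Z(k^-)\|_F^2.$$

Give step $k$ the weight $1/\nu_k$. A fixed index $l$ lies in $[k^-,k)$ for at most one checkpoint and at most $M$ ordinary steps. These have total weight at most $2M/\delta$. Similarly, the steps with $l\in\{k,k^-\}$ have total weight at most $3M/\delta$. Thus (16) yields

$$\sum_k\frac{\mathbb E\|H_k\|_F^2}{\nu_k}\le CmTM^2+Cm^2TM,\qquad \sum_k\frac{\mathbb E\|\bar g(k)-\bar g(k^-)\|^2}{\nu_k}\le CTM.$$

Let $\mathcal W$ be the total energy. Since $M\to\infty$ as $\delta\to0$, Lemma 2 gives, for small $\delta$,

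$$\mathbb E\mathcal W\le\frac{C\sigma_c^2TM^2}{\Lambda}+C_G\sigma_c^2TM\le\frac{C\sigma_c^2TM^2}{\Lambda}\le\frac{CmRT\delta}{L^2}.\tag{17}$$

*Step 3: accuracy.* For every point $y$, smoothness and the decomposition of a second moment into mean and variance give

$$e(t)\le2\|\nabla f(y)\|^2+\frac{2L^2}m\sum_i\|x_i(t)-y\|^2.\tag{18}$$

All iterations have the same length $R'$, and $R\le R'\le3R$ for small $\delta$. During iteration $k$, the base point of node $i$ is $y_i(k)$ or $y_i(k+1)$. Apply (18) with $y=y(k)$ and use Lemma 3, (16) and (17):

$$\sum_t\mathbb E\,e(t)\le CR'\sum_k\big(a_k+\mathbb E\|v(k)\|^2+\delta\big)+\frac{CL^2}m\,\mathbb E\mathcal W\le CR'T\delta.$$

Since $K=R'T$, we have $\mathcal E_K\le C\delta$. Taking $\delta=\epsilon/C$ and substituting (6) into $K\le3RT$ proves (7).

*Step 4: oracle cost.* The two terms in (7) are equal when $\theta$ equals

$$\theta^*=\frac{\Lambda\sigma_g^2\sqrt\epsilon}{L^2\sigma_G\sigma_c^2}.\tag{19}$$

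If $\theta>\theta^*$, let each node make each attempt only with probability $\theta^*/\theta$, and run the algorithm with $\theta^*$ in place of $\theta$. This at most doubles the bound (7). We may therefore assume $\theta\le\theta^*$. Each node then computes at most $\theta K\le CL\Delta\sigma_g^2/(m\epsilon^2)$ gradients in expectation. ∎

### C. Proof of Theorem 2

*Step 1: every block requires energy.* Run a span method for $K$ rounds on the functions $F_i$, with exact gradients and white Gaussian noise of second moment $\sigma^2$. Apply Lemma 6 with $d_1=N(m+2)$ and $\tau=1/(16\rho D)$. Fix any realization of the run on the event $\Omega$, and define

$$\mathcal W_k=\sum_{t<K}\sum_i\|u_k(x_i(t))\|^2,$$

where $u_k(x)$ is the $u_k$ component of $x$. Suppose that some block satisfies

$$\mathcal W_k\le\frac{\sigma^2A^2}{64\rho^2\Lambda}.\tag{20}$$

We use the conclusion of Lemma 6 twice. First, let $\varphi_i$ represent the functional $s_k-\langle w_i,u_k\rangle/A$. By (2), (14) and (20), we obtain $\xi$ with

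$$\|\xi\|\le4\tau+\frac{2\sqrt{\Lambda\mathcal W_k}}{\sigma A}\le\frac1{2\rho}.$$

Second, let every $\varphi_i$ represent the functional $p_k$. We obtain $\xi'$ with $\|\xi'\|\le4\tau\le1/(2D)$.

Form the subspaces (12) from these two vectors. By (13), if $x_i(t)\in\mathcal V_i$, then $\tilde x_{ij}(t)\in\mathcal V_j$. By Lemma 5, gradient queries at points of $\mathcal V_i$ return vectors in $\mathcal V_i$. Induction over the operations of the run gives $x_i(t)\in\mathcal V_i$ for all $i$ and $t<K$. The vectors $\xi,\xi'$ depend on the whole run. This causes no difficulty, because the induction concerns one fixed realization.

The second equation in (12) is the same for all nodes, so $\bar x(t)$ satisfies it. Hence either $\|\bar x(t)\|\ge D$ or $|p_k(\bar x(t))|\le1/2$. By Lemma 4(d), $\|\nabla F(\bar x(t))\|\ge1/2$ for every $t<K$.

*Step 2: energy causes error.* Put

$$\hat e(t)=\|\nabla F(\bar x(t))\|^2+\frac{A^2}m\sum_i\|x_i(t)-\bar x(t)\|^2.$$

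Lemma 4(c) gives

$$\sum_k\mathcal W_k\le\sum_t\Big(m\|u(\bar x(t))\|^2+\sum_i\|x_i(t)-\bar x(t)\|^2\Big)\le\frac{4m}{A^2}\sum_t\hat e(t).$$

On $\Omega$, either (20) holds for some block or it fails for all $N$ blocks. Therefore

$$\frac1K\sum_t\mathbb E\,\hat e(t)\ge\frac12\min\Big\{\frac14,\ \frac{N\sigma^2A^4}{256\rho^2m\Lambda K}\Big\}.\tag{21}$$

*Step 3: scaling.* Take $\kappa=1$ for the first assertion of the theorem and $\kappa=\max_i\|w_i\|\ge1$ for the second. Set

$$\gamma=4\sqrt\epsilon,\qquad A=\frac{\sigma_G}{C_*\gamma},\qquad \ell=\frac{\kappa\sigma_G}L,\qquad N=\Big\lfloor\frac{\Delta}{C_*\gamma\ell}\Big\rfloor,\qquad f_i(x)=\gamma\ell\,F_i(x/\ell).$$

Both $A$ and $N$ are of order $\epsilon^{-1/2}$, so Lemma 4 applies for small $\epsilon$. The root mean square of $(1+\|w_i\|)/2$ is at most $1$. Parts (a) and (b) of the lemma therefore give Assumptions 2–4. With the second choice of $\kappa$, each $f_i$ is $L$-smooth.

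Dividing all estimates by $\ell$ gives a span method for the $F_i$, with $\sigma=\sigma_c/\ell$. Since $L\ell\ge\gamma A$, we have $e(t)\ge16\epsilon\,\hat e(t)$. By (21), $\mathcal E_K\le\epsilon$ forces

$$K\ge c\,\frac{N\sigma_c^2A^4}{\ell^2m\Lambda}\ge c\,\frac{L^3\Delta\sigma_G\sigma_c^2}{\kappa^3m\Lambda\epsilon^{5/2}}.$$

Only finitely many values of $K$ lie below this bound, so one sufficiently large $d$ excludes all of them. ∎

### D. Proof of Corollary 1

It remains to prove that the second term of (9) is a lower bound. We use the following result of Arjevani et al. [16]. For $\epsilon\le cL\Delta$, consider a randomized algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\sqrt\epsilon$ in all dimensions, for all $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ and all unbiased oracles of variance at most $\sigma_g^2$. Its query budget must be at least $cL\Delta\sigma_g^2/\epsilon^2$.

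Take all $f_i=f$ and zero channel noise. One machine can simulate the network and output $\bar x(t)$ at a uniformly random time. Draw the $mK$ success indicators in advance, conditioned on their sum being at most $2m\theta K$. This event has probability at least $1/2$. The simulation thus uses at most $2m\theta K$ queries and achieves $\mathbb E\|\nabla f(\hat x)\|^2\le2\epsilon$. Hence $K\ge cL\Delta\sigma_g^2/(m\theta\epsilon^2)$. The larger of this bound and (8) is at least half their sum. ∎

**Remark 1.** *The proof of Theorem 2 only requires that local operations preserve $\mathcal V_i$. Differentiating Lemma 5 shows that the Hessian of $F_i$ at a point of $\mathcal V_i$ preserves $\mathcal V_i$, as does its inverse when it exists. Local Newton steps therefore cannot improve (8). Neither can local subproblems solved to the limit by gradient iterations.*

## V. Further Insights and Robustness

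### A. Unreliable Computation and Network Size

By Corollary 1, outages leave the optimal number of rounds unchanged in order exactly when $\theta$ is at least of order $\theta^*$ in (19). Put $\theta=K^{-\tau}$ with $0\le\tau<1$, and solve (9) for $\epsilon$. The optimal rate is

$$\epsilon=\Theta\big(K^{-\min\{2/5,\ (1-\tau)/2\}}\big).$$

The exponent obtained in [1] is $\min\{1/3,\,2/3-\tau\}$. It is optimal at $\tau=1/3$, the value selected there, and at no other value. The threshold for retaining the best rate is $\tau=1/5$.

The speed-up in the communication term is $m\Lambda$. By Lemma 1, it has order $m^2$ on the complete graph, $m$ on bounded-degree vertex-transitive expanders, $1$ on the square torus, and $1/m$ on the ring.

### B. Strongly Convex Problems

The same argument applies to plain averaging.

**Proposition 1.** *Let $L=1$ and let $\epsilon$ be sufficiently small. There are functions $f_i(x)=\frac12\|x-h_i\|^2$ satisfying Assumptions 2–4 such that, under white Gaussian noise, every $\epsilon$-accurate span method needs $K\ge c\,\sigma_G^2\sigma_c^2/(m\Lambda\epsilon^2)$ rounds.*

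*Proof:* Use coordinates $(s,u,z)\in\mathbb R\times\mathbb R^m\times\mathcal Z$. Set $\gamma=4\sqrt\epsilon$, $A=\sigma_G/(2\gamma)$, and

$$h_i=\gamma(\|w_i\|^2,\ Aw_i,\ 0),\qquad \varphi_i=(1,\ -w_i/A,\ 0).$$

Then $\bar h=(\gamma,0,0)$ and $e(t)=\frac1m\sum_i\|x_i(t)-\bar h\|^2$. For small $\epsilon$, we have $A\ge\sqrt m$, the initial gap is $\gamma^2/2\le\Delta$, and the left side of Assumption 4 is at most $\gamma^2(A^2+m)\le\sigma_G^2$.

Apply Lemma 6 with $\tau=1/8$. On $\Omega$, suppose that $\sum_{t,i}\|u(x_i(t))\|^2\le\sigma_c^2A^2/(16\Lambda)$. Then $\|\xi\|\le1$, so $\|\varphi_i-\xi\|\le2$. Since $h_i\perp\varphi_i-\xi$, induction with (13) gives $x_i(t)\perp\varphi_i-\xi$. As $\langle\varphi_i-\xi,\bar h\rangle=\gamma$, we get $\|x_i(t)-\bar h\|\ge\gamma/2$ for all $i,t$.

If the supposition fails, then $\sum_te(t)>\sigma_c^2A^2/(16m\Lambda)$. Thus

$$\mathcal E_K\ge\frac12\min\Big\{4\epsilon,\ \frac{\sigma_c^2A^2}{16m\Lambda K}\Big\},$$

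which proves the claim. ∎

In particular, no span method in this model has a dimension-free mean-square error bound $O(t^{-a})$, valid at all times, with $a>1/2$.

### C. Coding Is Polynomially Faster

**Theorem 3.** *Let Assumptions 1–4 hold, with exact gradients and $\theta=1$. For sufficiently small $\epsilon$, there is an algorithm communicating only through (3) that is $\epsilon$-accurate in $O(\epsilon^{-2}\log(1/\epsilon))$ rounds. The implied constant depends on the graph and the problem parameters, but not on $d$.*

*Proof:* Let $\mathcal C$ be a maximal subset of $\mathbb R^d$ that contains $0$ and has pairwise distances at least $\sqrt\delta$. Every point of $\mathbb R^d$ is within $\sqrt\delta$ of $\mathcal C$.

To pass $q\in\mathcal C$ to a neighbor, Send it $n=\lceil5\ln(1/\delta)\rceil$ times with tolerance $\delta/100$. The receiver selects the point of $\mathcal C$ at distance less than $\sqrt\delta/2$ from more than half of its copies. There is at most one such point; if there is none, it selects $0$. By Markov's inequality, each copy misses the ball around $q$ with conditional probability at most $1/25$. Decoding therefore fails with probability at most $2^n25^{-n/2}\le\delta^4$.

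Every node keeps copies of vectors $y,\hat g_1,\dots,\hat g_m$, initially zero, and uses $y$ as its base point. There are $T=\lceil L\Delta/\delta\rceil$ iterations. In each, node $i$ chooses a point $q_i\in\mathcal C$ nearest to $\nabla f_i(y)-\hat g_i$. It distributes $q_i$ along a spanning tree, with decoding at each hop. All nodes then update

$$\hat g_i\leftarrow\hat g_i+q_i,\qquad v=\frac1m\sum_i\hat g_i,\qquad y\leftarrow y-v/L.$$

Pad each iteration with idle rounds to length $\lceil n/\delta\rceil$. This is possible for small $\delta$, and gives $K=\Theta(n/\delta^2)$.

Without decoding errors, the estimates are deterministic, and each update gives $\|\hat g_i-\nabla f_i(y(k))\|^2\le\delta$. By (15), both $\sum_k\|\nabla f(y(k))\|^2$ and $\sum_k\|v(k)\|^2$ are $O(T\delta)=O(1)$. For $k\ge1$, Assumption 2 gives

$$\sum_i\|q_i(k)\|^2\le8m\delta+2m\|v(k-1)\|^2.$$

At $k=0$ this sum is $O(1)$, by Assumption 4 and $\|\nabla f(0)\|^2\le2L\Delta$. The total energy is therefore $O(n/\delta)$. By (18), this run has average error $O(\delta)$. All of its estimates have norm $O(\delta^{-1/2})$.

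Finally, let a node use the estimate $0$ whenever the prescribed estimate has norm above $1/\delta$. For small $\delta$, this changes nothing before the first decoding error. By (18), it ensures $e(t)=O(\delta^{-2})$ on every run. Some decoding fails with probability at most $m^2T\delta^4=O(\delta^3)$. Hence $\mathcal E_K=O(\delta)$, and we take $\delta$ proportional to $\epsilon$. ∎

Theorem 2 also allows exact gradients. The two theorems thus separate coded methods from all span methods by a factor of order $\epsilon^{-1/2}/\log(1/\epsilon)$.

## VI. Conclusion and Future Work

When nodes share only their estimates over noisy links, the optimal rate of span methods for smooth non-convex problems is $K^{-2/5}$. Formula (9) gives the full dependence on the network, the heterogeneity, both noise levels and the reliability of computation. Coding can exceed this rate.

The characterization concerns small $\epsilon$, and the lower bound uses high dimension. Algorithm 1 also needs to know the graph and the problem parameters. We leave open the cost at moderate accuracy, and whether a method with only local knowledge of the graph can attain the factor $m\Lambda$.

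## Appendix: Proofs of Auxiliary Results

**Proof of Lemma 1.** Let $\mathcal P=\{P\succeq0:\ P\mathbf1=0,\ \operatorname{tr}P=m\}$. The objective in (1) equals

$$\min_{P\in\mathcal P}\ \frac1m\sum_i\operatorname{tr}(B_i^TPB_iS_i).$$

The expression being minimized is bilinear in $P$ and $(S_i)$, which range over compact convex sets. The minimax theorem gives

$$\Lambda=\min_{P\in\mathcal P}\max_i\|B_i^TPB_i\|.$$

Writing $P$ as the Gram matrix of $w_1,\dots,w_m$ gives (2). The choice $S_i=\frac m{2|E|}I$ shows that $\Lambda\ge m\lambda_G/|E|>0$.

By convexity, a minimizing $P$ can be averaged over the automorphisms of $G$. If $G$ is vertex-transitive, the averaged matrix has unit diagonal. For the upper bound on $\Lambda$, take $P\in\mathcal P$ proportional to the projector onto the $\lambda_G$-eigenspace. The numbers $\operatorname{tr}(B_i^TPB_i)$ are equal and sum to $2m\lambda_G$, so $\Lambda\le2\lambda_G$.

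On the complete graph, averaging gives $P=\frac m{m-1}(I-\mathbf1\mathbf1^T/m)$. Then $B_i^TPB_i=\frac m{m-1}(I+\mathbf1\mathbf1^T)$, a matrix of size $m-1$ and norm $m^2/(m-1)$. ∎

**Proof of Lemma 2.** The schedule depends only on $G$. Condition on the history at the start of the call. By (4), phase 1 has expected energy at most

$$2m^4\sigma_c^2+\frac{\sigma_c^2\|H\|_F^2}{m\Lambda\nu}.$$

By (5),

$$\sum_b\|H\mathcal L^\dagger b\|^2=\operatorname{tr}(H\mathcal L^\dagger H^T)\le\|H\|_F^2/\Lambda.$$

Each $\hat H_i-H$ has mean zero and second moment at most $C_G\nu$. Hence $\mathbb E\sum_b\|J_b\|^2\le\|H\|_F^2/\Lambda+C_G\nu$. Phase 2 therefore has expected energy at most $2\sigma_c^2\|H\|_F^2/(m\Lambda\nu)+C_G\sigma_c^2$.

Let $\eta_{b,j}$ be the error in node $j$'s copy of $J_b$. The matrix of residuals is

$$H'=H-\sum_bJ_bb^T-\sum_i\sum_{b\in\mathcal B_i}\sum_{j\in\mathcal N_i}b_j\,\eta_{b,j}\,e_j^T.$$

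Since $b^T\mathbf1=0$, the average residual is $\bar h-\frac1m\sum_{b,j}b_j\eta_{b,j}$. These errors have mean zero and are uncorrelated. By (5), the variance of the average residual is at most $m\cdot m\nu/m^2=\nu$. Phase 3 adds a conditionally zero-mean error of variance at most $\nu$.

Finally, $H-H\mathcal L^\dagger\mathcal L=\bar h\mathbf1^T$. Thus $H'-\bar h\mathbf1^T$ is a linear function of the errors of phases 1 and 2, with coefficients depending only on $G$. It follows that $\mathbb E\|H'\|_F^2\le m\|\bar h\|^2+C_G\nu$. By (4), phase 3 has expected energy at most $C_G\sigma_c^2(1+\|\bar h\|^2/\nu)$. Adding the three phases gives (10). ∎

**Proof of Lemma 3.** The difference $y_i(k)-y(k)$ is a sum of fewer than $m$ uncorrelated noise averages, each of variance at most $m\sigma_c^2/R$. Since $R$ grows at least as fast as $\delta^{-3/2}$, the first claim holds for small $\delta$. It implies

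$$\mathbb E\|\nabla f_i(y_i(k))-\nabla f_i(y(k))\|^2\le\delta.\tag{22}$$

Condition on the base points. The vectors $g_i(k)$ are independent, with means $\nabla f_i(y_i(k))$. The number $n$ of successes at a node is binomial, so

$$\mathbb E[\mathbf 1_{n>0}/n]\le2\,\mathbb E[1/(n+1)]\le2/(\theta R).$$

Since $\theta R\ge\sigma_g^2/(m\delta)$, for small $\delta$ we have $\pi\ge1/2$ and $1/\pi-1\le2e^{-\theta R}\le\delta^2$. The conditional variance of $g_i(k)$ is therefore at most

$$\frac{2\sigma_g^2}{\pi^2\theta R}+\Big(\frac1\pi-1\Big)\|\nabla f_i(y_i(k))\|^2\le8m\delta+\delta^2\|\nabla f_i(y_i(k))\|^2.$$

By (22) and Assumption 4, $\sum_i\mathbb E\|\nabla f_i(y_i(k))\|^2\le2m(\delta+\sigma_G^2+a_k)$. For small $\delta$, the expected conditional variances thus sum to at most $m^2(9\delta+\delta^2a_k)$. Adding the squared biases from (22) gives both remaining claims. ∎

**Proof of Lemma 4.** *The gates and the constants.* A nonnegative function $g$ on Euclidean space with $\|\nabla^2g\|\le B$ satisfies $\|\nabla g\|^2\le2Bg$. This follows by taking a gradient step of size $1/B$.

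The functions $r$ and $\beta_k$ are nonnegative. Their Hessians are diagonal, with entries bounded by an absolute constant for all $\rho\ge1$. The gate $\alpha_k$ is supported in $\{\beta_k\le1/3\}$, so its gradient and Hessian are bounded by absolute constants. These supports are disjoint, because $\beta_k+\beta_{k'}\ge1$ for $k\ne k'$. On each of them,

$$\|(s,u,z)\|^2\le r(x)\le\rho^2/3.\tag{23}$$

By (2),

$$Y=\sum_k\alpha_k\big[3s_k+\Psi(s_k)\Phi(p_k)\big].$$

Suppose that no coordinate of $p$ lies in $[3,4]$. Then $\nabla\beta_k=\nabla r/\rho^2$, which has norm at most $C/\rho$ on the support of $\alpha_k$. On that support the bracket has size at most $C\rho$ and gradient at most $C$. At such points, therefore, $\|\nabla Y\|\le C_0$, with $C_0$ independent of $\rho$.

Fix $\rho=3(C_0+1)$. Choose absolute constants $C_1\ge\sup\|\nabla Y\|$ and $C_2\ge\sup|Y|$, and then fix $U$. The function

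$$\Upsilon=\sum_kU(p_k)+Y+C_2$$

satisfies $0\le\Upsilon\le CN$ and $\|\nabla\Upsilon\|\le C_3\sqrt N$ for an absolute constant $C_3$. This fixes all the constants in (11).

*Part (a).* Put $A_i=A(1+\|w_i\|)$, and recall that $\|w_i\|\le\sqrt m\le A$. By (23) and the disjointness of the supports, $Y_i$ and its first two derivatives are bounded by $CA_i$. The cutoff $\omega$ is supported in $\|x\|\le\sqrt2D$. On that ball,

$$|Q_i|\le CA_iD^2,\qquad \|\nabla Q_i\|\le CA_iD,\qquad \|\nabla^2Q_i\|\le CA_i.$$

Also $\|\nabla\omega\|\le C/D$ and $\|\nabla^2\omega\|\le C/D^2$. The product rule gives $\|\nabla^2F_i\|\le CA_i$.

Next,

$$F_i-F=\omega\Big[\sum_ks_k\langle w_i,u_k\rangle+\frac{\|w_i\|^2-1}{2A}\|s\|^2-(Y_i-Y)\Big].$$

The quadratic form inside the bracket has Hessian norm at most $2(1+\|w_i\|)$. Hence $\|\nabla F_i-\nabla F\|\le C(1+\|w_i\|)(D+A)$. This is at most $CA_i$, because $N\le A^2$.

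*Part (b).* By (2),

$$Q=\frac A2\big(\|x\|^2-\|u\|^2\big)-\frac{\|s\|^2}{2A}+\Upsilon\ge0.$$

Thus $F(0)\le0$ and $F\ge\frac{1+A}2\|x\|^2-Q\ge-\Upsilon\ge-CN$.

*Part (c).* Put $\mu=2\Psi'(\|x\|^2/D^2)\,Q/D^2\ge0$. Differentiation gives

$$\nabla F=\big(1+\mu+(1-\omega)A\big)x+\omega\big(Au+s/A-\nabla\Upsilon\big).\tag{24}$$

The function $\Upsilon$ depends on $u$ only through $r$. By (23), $\nabla_u\Upsilon=\mu'u$ for a scalar $\mu'$ with $|\mu'|\le C$. Hence $\nabla_uF=(1+\mu+A-\omega\mu')u$. The coefficient is at least $A/2$ once $A_0$ is large enough.

*Part (d).* Suppose that $\|\nabla F(x)\|<1/2$. By (24), $\langle\nabla F,x\rangle\ge\|x\|^2-C_3\sqrt N\|x\|$, so $\|x\|<D$. Near $x$ we therefore have

$$F=\frac12\|x\|^2+\frac A2\|u\|^2+\frac{\|s\|^2}{2A}-\sum_kU(p_k)-Y-C_2.$$

If $p_k\in[3,4]$, then $\partial F/\partial p_k\le4-(C_1+5)+C_1=-1$. So no coordinate of $p$ lies in $[3,4]$, and $\|\nabla Y(x)\|\le C_0$.

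Let $x'$ be obtained from $x$ by zeroing every coordinate $p_k$ that is at least $2$. Then $\langle\nabla F(x),x'\rangle\ge\|x'\|^2-C_0\|x'\|$, which gives $\|x'\|\le C_0+1$. Consequently $r(x)\le\|x'\|^2\le\rho^2/9$.

Suppose that some $p_k<3$, and take the first such $k$. All earlier coordinates of $p$ exceed $4$, so $\beta_k(x)\le1/9$. Near $x$, therefore, $\alpha_k=1$ and all other gates vanish. If $s_k\le2$, then

$$\frac{\partial F}{\partial s_k}=\Big(1+\frac1A\Big)s_k-3-\Psi'(s_k)\Phi(p_k)\le-\frac12.$$

If $s_k>2$, then

$$\frac{\partial F}{\partial p_k}=p_k-U'(p_k)-\Phi'(p_k)\le-1.$$

Both cases contradict $\|\nabla F(x)\|<1/2$. Hence every $p_k>4$. ∎

**Proof of Lemma 5.** Let $x\in\mathcal V_i$. If $\|x\|>\sqrt2D$, then $\nabla F_i(x)=(1+A)x\in\mathcal V_i$.

Otherwise $|p_k|\le\|\xi'\|\|x\|<1$. Thus $\Psi(p_k)$, $\Psi(p_k-2)$ and $U(p_k)$ vanish near $x$. By (11), $\nabla F_i(x)$ is then a linear combination of the following vectors:

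1. $x$ itself;
2. vectors supported on blocks other than $k$;
3. gradients of functions of $u_k+s_kw_i/A$;
4. the vector $\alpha_k(x)\nabla[\Psi(s_k)\Phi(p_k)]$.

Vectors of the first two kinds lie in $\mathcal V_i$. A vector of the third kind has some $u_k$ component $q$, has $s_k$ component $\langle w_i,q\rangle/A$, and has no other nonzero component. It also lies in $\mathcal V_i$.

Finally, if $\alpha_k(x)\ne0$, then (12), (23) and $\|w_i\|/A\le1/(2\rho)$ give

$$|s_k|\le\frac{\|u_k\|+\|z\|}{2\rho}<1.$$

So $\Psi(s_k)$ vanishes near $x$, and the fourth vector is zero. ∎

**Proof of Lemma 6.** There are $2|E|K$ noise vectors. As $d\to\infty$, the Gram matrix of their $\mathcal Z$ components converges in probability to $\sigma^2I$. Their $\mathbb R^{d_1}$ components converge in probability to zero. Let $\Omega$ be the event that this Gram matrix is at least $\sigma^2I/4$ and that the squared norms of the $\mathbb R^{d_1}$ components sum to at most $\tau^2\sigma^2$. For large $d$, its probability is at least $1/2$.

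On $\Omega$, the linear system

$$\langle\xi,n_{ij}(t)\rangle=\langle\varphi_j,n_{ij}(t)\rangle+\langle\varphi_j-\varphi_i,x_i(t)\rangle\qquad(t<K,\ i\in V,\ j\in\mathcal N_i)$$

has a solution $\xi\in\mathcal Z$ whose norm is at most $2/\sigma$ times the Euclidean norm of the right-hand side. The first terms on the right form a vector of norm at most $2\tau\sigma$, which gives (14). Substituting (3) and rearranging the system gives (13). ∎
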